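\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\RC}{\textnormal{\textsc{R-Cover}}}
\newcommand{\AExp}{\textnormal{\textsc{A-Exp}}}

\title{A Short Analysis of Agnostic Smoothed Online Learning\\
with an Unknown Base Measure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Smoothed online learning lies between i.i.d.\ and adversarial prediction: each
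instance has conditional density at most $1/\sigma$ relative to a fixed base
measure $\mu$, and the losses are arbitrary. Blanchard showed that the proper
algorithm \RC, which is given neither $\mu$ nor $\sigma$, has expected adaptive
regret $O(\ln^{5/2}T\sqrt{dT/\sigma})$ on classes of VC dimension $d$. We give a
short elementary proof of this theorem, with $\ln^2T$ in place of $\ln^{5/2}T$.
It rests on two observations. Against a learner that does not know $\mu$, one may
assume that $\mu$ is supported on polynomially many points, so that the class is
finite. For a finite class, the required property of smooth adversaries follows
by expanding a square. The only result we import is the Sauer--Shelah lemma. We
also correct the initial value of one parameter in the expert subroutine of \RC.
\end{abstract}

\tableofcontents

\section{Introduction}

We consider sequential binary prediction. In each of $T$ rounds a learner
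receives an instance, predicts a label and pays a loss. Its regret is the amount
it pays beyond the best function of a class $\F$. What can be achieved depends on
how the instances are produced. If they are i.i.d., the relevant condition is
that $\F$ have finite VC dimension \cite{VC71}. If an adversary picks them
freely, one needs finite Littlestone dimension \cite{Lit88,BPS09}, which already
fails for thresholds on the line.

\paragraph{Smoothed online learning.}
In the intermediate model of \cite{RST11}, the adversary draws each instance from
a distribution of its choice whose density relative to a base measure $\mu$ is at
most $1/\sigma$. A learner that is given $\mu$ can discretize $\F$ in advance,
and its regret on VC classes then grows only logarithmically with $1/\sigma$
\cite{HRS24,BDGR22}.

\paragraph{Agnostic smoothed online learning.}
This discretization is not available when $\mu$ is hidden. For that case,
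\cite{BRS24} analyzed empirical risk minimization with well-specified labels.
Blanchard \cite{Bla25} then allowed arbitrary losses. His main theorem bounds the
regret of a recursive algorithm, \RC, by $O(\ln^{5/2}T\sqrt{dT/\sigma})$ in VC
dimension $d$, and he shows that this is optimal up to the logarithmic factor.

The proof is long. It extracts an auxiliary smooth subsequence, decouples it
using a tangent sequence, and controls the outcome by a high-probability
inequality involving the Wills functional. This bounds the number of epochs that
are bad at a given threshold, and the thresholds are then summed dyadically. A
separate argument, with a net under $\mu$ and relative VC bounds, passes from a
fixed benchmark to the best one in hindsight.

Later work treats neighboring problems. Gaussian follow-the-perturbed-leader is
oracle-efficient, and has regret $\tilde O(\sqrt{dT})$ when $\sigma=1$
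\cite{BH26} and $\tilde O(d\sqrt{T/\sigma})$ in general \cite{VBRS26}. The latter
analysis uses an auxiliary forecaster with the optimal dependence on $d$, but
that forecaster runs on a net built from $\mu$. For the squared loss, whose
curvature permits a constant learning rate, \cite{CY26} attains the optimal rate
with one run of exponential weights. The guarantee for \RC\ is extended to a
weaker notion of smoothness in \cite{BSR26}. To our knowledge none of these works
gives a simpler route to the original theorem, which leaves the following
question.
\begin{center}
\emph{Does the $\sqrt{dT/\sigma}$ rate for arbitrary losses have a short
elementary proof?}
\end{center}

\paragraph{Contributions.}
We give such a proof, and it saves a factor $\sqrt{\ln T}$
(Theorem~\ref{thm:main}). The algorithm, the splitting of its regret over the
levels of the recursion, and the idea of tracking functions that agree on earlier
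instances are Blanchard's. All the steps of his analysis listed above are
replaced by two arguments.
\begin{itemize}
\item \emph{A change of base measure} (Lemma~\ref{lem:finite}). Up to a
negligible error, a smooth adversary is a mixture of smooth adversaries whose
base measures have small finite support. We can therefore treat $\F$ as a finite
class, and the best function in hindsight costs only a union bound.
\item \emph{A second-moment bound} (Proposition~\ref{prop:lag}). Expanding one
square controls the total disagreement between functions that coincide on all but
the most recent instances.
\end{itemize}
We do not revisit the lower bound or the regression results of \cite{Bla25}.

\section{Preliminaries}

\paragraph{Formal setup.}
Let $\F$ be a nonempty class of measurable functions $\X\to\{0,1\}$. Round
$t\in[T]$ proceeds as follows.
\begin{enumerate}
\item Based on the past, the adversary selects a distribution $\mu_t$, draws
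$x_t\sim\mu_t$, and then selects a loss $\ell_t:\{0,1\}\to[0,1]$.
\item Without seeing $x_t$ or $\ell_t$, the learner selects $\hat f_t\in\F$ using
fresh coins. Its prediction is $\hat y_t=\hat f_t(x_t)$.
\item The triple $(x_t,\ell_t,\hat y_t)$ is revealed, and the learner pays
$\ell_t(\hat y_t)$.
\end{enumerate}
Thus the learner is proper. Since its predictions are binary, the setup covers
the Lipschitz losses on $[0,1]$ used in \cite{Bla25}. The adversary may keep a
private random state. As usual, we take the measurability of suprema, densities
and selections for granted.

\begin{definition}[Smooth adversary]
Let $\sigma\in(0,1]$. An adversary is $\sigma$-smooth with respect to a
probability measure $\mu$ if it always has $\mu_t(A)\le\mu(A)/\sigma$ for all
$t\in[T]$ and all measurable $A$.
\end{definition}

We bound the expectation of the \emph{adaptive} regret, whose benchmark is chosen
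in hindsight:
\[
\Reg:=\sum_{t=1}^T\ell_t(\hat y_t)-\inf_{f\in\F}\sum_{t=1}^T\ell_t(f(x_t))
\in[-T,T].
\]

\paragraph{Complexity of the function class.}
The VC dimension of $\F$ is the largest size of a set on which $\F$ realizes all
labelings. It enters only through the following fact.

\begin{lemma}[Sauer--Shelah \cite{Sau72,She72}]\label{lem:sauer}
A class of VC dimension $d$ realizes at most $(n+1)^d$ labelings of any $n$
points.
\end{lemma}

\paragraph{Further notation.}
Let $\Hc_t$ be generated by everything that has happened by the end of round $t$,
including the coins of both players, and write $\E_t=\E[\,\cdot\mid\Hc_t]$. Given
$\Hc_{t-1}$, the instance $x_t$ has law $\mu_t$, and the learner's coins for
round $t$ are independent of $(x_t,\ell_t)$. We abbreviate
$\ell_t[f]:=\ell_t(f(x_t))$, and $\lesssim$ hides universal constants. Our one
concentration tool is a standard form of Freedman's inequality
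\cite{Fre75,BLLRS11}, proved in Appendix~\ref{app:max}.

\begin{lemma}\label{lem:max}
Let $(X^i_t)_{t\in[T]}$, for $i\in[n]$, be adapted sequences with values in
$[-1,1]$. For $\lambda\in(0,1]$,
\[
\E\max_{i\in[n]}\sum_{t=1}^T
\Big(X^i_t-\E_{t-1}X^i_t-\lambda\,\E_{t-1}\big[(X^i_t)^2\big]\Big)
\le\frac{\ln n}{\lambda}.
\]
\end{lemma}

\section{Main result}

\begin{theorem}\label{thm:main}
Let $T\ge2$ and let $\F$ have VC dimension $d$. Against any adversary that is
$\sigma$-smooth with respect to any base measure $\mu$, the algorithm \RC\
described below satisfies
\[
\E\left[\sum_{t=1}^T\ell_t(\hat y_t)-\inf_{f\in\F}\sum_{t=1}^T\ell_t(f(x_t))\right]
\le C\ln^2T\,\sqrt{\frac{dT}{\sigma}},
\]
where $C$ is a universal constant. The algorithm is proper, and its only inputs
are $\F$ and $T$.
\end{theorem}

This is \cite[Theorem~2]{Bla25} with a smaller power of $\ln T$. We now recall
Blanchard's algorithm. It is unchanged except for one necessary correction, see
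Remark~\ref{rem:init}.

\subsection{The recursive algorithm}\label{sec:alg}

Let $P=\lfloor\log_2T\rfloor$. The only \emph{epoch} of level $0$ is $(0,T]$. An
epoch $(a,b]$ of level $j<P$ is cut at $\lfloor(a+b)/2\rfloor$ into two epochs of
level $j+1$. So level $j$ has $2^j$ epochs, each of length at most
\[
L_j:=\lceil T/2^j\rceil\le 2T/2^j.
\]
A \emph{call} of level $j$ consists of an epoch $E$ of that level and a labeling
$S$ of the instances preceding $E$ that is realizable by $\F$. The call fixes
some $f_S\in\F$ consistent with $S$, and plays a function in each round of $E$ as
follows.
\begin{itemize}
\item If $j=P$, it plays $f_S$.
\item If $j<P$, then on each half $E'$ of $E$ it starts a new run of the
forecaster \AExp\ below, and plays the function of the expert that \AExp\ draws.
The experts are $f_S$ and the calls $(E',S')$ of level $j+1$, for all realizable
extensions $S'$ of $S$ to the instances preceding $E'$.
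\end{itemize}
\RC\ is the call of level $0$, with the empty labeling. All calls are simulated,
with independent coins. By induction from level $P$ upwards,
\begin{equation}\label{eq:consistent}
\text{a call $(E,S)$ and its experts play only functions of $\F$ that are
consistent with $S$.}
\end{equation}

\subsection{The expert subroutine}

\AExp\ is exponential weights with a doubling trick on the second moment of the
regret, as in \cite{CMS07}. Suppose there are $K\ge2$ experts, with losses
$\ell_{t,i}\in[0,1]$. In round $t$ the forecaster draws an expert $\hat\imath_t$
from a distribution $q_t$. It then records
\[
r_{t,i}:=\ell_{t,\hat\imath_t}-\ell_{t,i},\qquad
\xi_t:=\sum_iq_{t,i}\,r_{t,i},\qquad
v_t:=\sum_iq_{t,i}\,r_{t,i}^2 .
\]
A run is divided into phases. A phase with threshold $D$ uses the rate
$\eta=\sqrt{2\ln K/(D+1)}$ and the weights
$q_{t,i}\propto\exp(\eta\sum_sr_{s,i})$, where $s$ ranges over the earlier rounds
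of the phase. The phase ends once its sum of $v_t$ exceeds $D$, and the next one
has threshold $4D$. The first threshold is $2\ln K$. Appendix~\ref{app:experts}
proves the following guarantee.

\begin{lemma}\label{lem:experts}
In every run of \AExp, for every expert $i$ and every $\lambda\in(0,1]$,
\[
\sum_tr_{t,i}\le\sum_t\xi_t+12\lambda\sum_tv_t+\frac{12\ln K}{\lambda}.
\]
\end{lemma}

\begin{remark}\label{rem:init}
In the arXiv version of \cite{Bla25} the first threshold is $1$, so the first
rate is $\sqrt{\ln K}$. The second-order bound needs a bounded rate, and our
choice ensures $\eta\le1$. Appendix~\ref{app:experts} shows that the theorem
fails with the printed value.
\end{remark}

\section{Technical overview}

\paragraph{Making the class finite.}
Since \RC\ does not depend on $\mu$ or $\sigma$, the analysis is free to replace
them.

\begin{lemma}\label{lem:finite}
Let $T\ge2$ and $k=\lceil2\ln T/\sigma\rceil$. Fix a learner and a
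$\sigma$-smooth adversary. There is another adversary, $\frac1{2k}$-smooth with
respect to a measure supported on at most $2kT$ points, against which the
expected regret of the same learner is smaller by at most $2$.
\end{lemma}

The proof starts from the rejection sampling coupling of \cite{HRS24,BDGR22}. We
draw its proposals from a pool twice as large as needed and condition on the
pool, much as in the double sample argument of \cite{VC71}. The point is that the
adversary is still smooth after this conditioning.

Accordingly, we say that we are in the \emph{finite case} if $\mu$ is supported
on a finite set $\Omega$. We then let $N$ be the number of restrictions of
functions of $\F$ to $\Omega$, and put
\[
\Lambda:=1+\ln N,\qquad B:=\sqrt{T\Lambda/\sigma}.
\]

\paragraph{Disagreement after a lag.}
By \eqref{eq:consistent}, the experts of a call of level $j$ agree on every
instance that is at least $L_j$ rounds old. To measure how much they can still
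differ, define for an integer $L\ge1$
\[
\gamma_L(t):=\sup\big\{\mu_t(f\ne g):f,g\in\F,\ f(x_s)=g(x_s)
\text{ for all }s\le t-L\big\},\qquad
\Gamma_L:=\sum_{t=1}^T\gamma_L(t).
\]

\begin{proposition}\label{prop:lag}
In the finite case, $\E\,\Gamma_L\le2L/\sigma+4B$ for every $L\ge1$.
\end{proposition}

This takes the place of \cite[Proposition~7 and Lemma~11]{Bla25}. For $L=1$,
bounds of this kind are known from the surprise lemmas of
\cite{BRS24,VBRS26} and from \cite{CY26}; see also the coverability argument of
\cite{XFBJK22}. Here we need the lag to enter only additively. The classical
second-moment computation for overlapping sets, as in \cite{CE52}, gives this
directly.

\paragraph{Summing over levels.}
At level $j$, Lemma~\ref{lem:experts} charges about
$\lambda\Gamma_{L_j}+2^j\Lambda/\lambda$. As long as $L_j/\sigma\gtrsim B$,
Proposition~\ref{prop:lag} gives $\E\,\Gamma_{L_j}\lesssim T/(\sigma2^j)$, and the
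best $\lambda$ makes the charge $O(B)$. We stop at the level where
$L_j/\sigma\approx B$. There, the call that carries the labels of the benchmark
disagrees with it only $O(B)$ times. The total is $O(B\ln T)$.

\section{Regret analysis}

In Sections~\ref{sec:decomp} and~\ref{sec:levels} we prove that in the finite
case
\begin{equation}\label{eq:finite}
\E\,\Reg\lesssim B\ln T.
\end{equation}
Section~\ref{sec:general} deduces Theorem~\ref{thm:main}, and
Section~\ref{sec:lag} proves Proposition~\ref{prop:lag}.

\subsection{Regret decomposition}\label{sec:decomp}

We may assume $B\le T$, since $\Reg\le T$. Then $\Lambda\le T$, and so
$1\le B/\Lambda\le T$. Set
\[
J:=\lfloor\log_2(B/\Lambda)\rfloor\in\{0,\dots,P\},\qquad
\lambda_j:=2^{j-J}\quad(0\le j\le J).
\]
We have $2^J\Lambda\le B$ and $T/\sigma=B^2/\Lambda\le2^{J+1}B$. Together with
Proposition~\ref{prop:lag}, this gives for $j\le J$
\begin{equation}\label{eq:scales}
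\frac{2^j\Lambda}{\lambda_j}\le B
\qquad\text{and}\qquad
\E\,\Gamma_{L_j}\le\frac{4T}{\sigma2^j}+4B\le\frac{12B}{\lambda_j}.
\end{equation}

All instances lie in $\Omega$. It therefore suffices to let the benchmark $f$
range over $N$ fixed functions, one for each restriction to $\Omega$, and
$\max_f$ refers to these.

For each $f$, $j$ and $t$, consider the call of level $j$ whose epoch contains
$t$ and whose labeling is given by $f$. Let $h^f_{j,t}$ be the function it plays
in round $t$. For $j<P$, let $\xi^f_{j,t}$ and $v^f_{j,t}$ be the quantities that
its run of \AExp\ records in that round. Since $h^f_{0,t}=\hat f_t$, telescoping
gives
\begin{equation}\label{eq:telescope}
\sum_{t=1}^T\big(\ell_t[\hat f_t]-\ell_t[f]\big)
\le\sum_{j=0}^{J-1}
\underbrace{\sum_{t=1}^T\big(\ell_t[h^f_{j,t}]-\ell_t[h^f_{j+1,t}]\big)}_{R_j(f)}
+\underbrace{\sum_{t=1}^T\1\big[h^f_{J,t}(x_t)\ne f(x_t)\big]}_{M(f)} .
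\end{equation}
On each of the $2^{j+1}$ epochs of level $j+1$, the level-$j$ call labeled by $f$
makes one run of \AExp. The level-$(j+1)$ call labeled by $f$ is one of its
$K\le N+1$ experts, and $\ln K\le\Lambda$. Summing Lemma~\ref{lem:experts} over
these runs and using \eqref{eq:scales}, we get
\begin{equation}\label{eq:level}
R_j(f)\le\sum_{t=1}^T\xi^f_{j,t}+12\lambda_j\sum_{t=1}^Tv^f_{j,t}+24B .
\end{equation}

\subsection{Bounding the regret at each level}\label{sec:levels}

Fix $f$ and $t$. By \eqref{eq:consistent}, every function played in round $t$ by
the level-$j$ call labeled by $f$, or by one of its experts, agrees with $f$ on
$x_s$ for all $s\le t-L_j$. Given $\Hc_{t-1}$, these functions are chosen
independently of $x_t$. So any two of them, or any one of them and $f$, differ at
$x_t$ with conditional probability at most $\gamma_{L_j}(t)$. An instantaneous
regret $r_{t,i}\in[-1,1]$ vanishes unless the two functions it compares differ at
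$x_t$. Hence, for $j<J$,
\[
\E_{t-1}v^f_{j,t}\le\gamma_{L_j}(t)
\qquad\text{and}\qquad
\E_{t-1}\1\big[h^f_{J,t}(x_t)\ne f(x_t)\big]\le\gamma_{L_J}(t).
\]
Also $(\xi^f_{j,t})^2\le v^f_{j,t}\le1$ by Jensen's inequality. Finally
$\E_{t-1}\xi^f_{j,t}=0$, because $\hat\imath_t$ is drawn from $q_t$ independently
of the experts' losses in round $t$.

None of these upper bounds depends on $f$. We apply Lemma~\ref{lem:max} over the
$N$ benchmarks, with $\lambda=\lambda_j$ in the first line below and $\lambda=1$
in the other two, where the summands lie in $[0,1]$. By \eqref{eq:scales},
\begin{align*}
\E\max_f\sum_t\xi^f_{j,t}
&\le\lambda_j\,\E\,\Gamma_{L_j}+\Lambda/\lambda_j\le13B,\\
\E\max_f\sum_tv^f_{j,t}&\le2\,\E\,\Gamma_{L_j}+\Lambda\le25B/\lambda_j,\\
\E\max_fM(f)&\le2\,\E\,\Gamma_{L_J}+\Lambda\le25B.
\end{align*}
By \eqref{eq:level}, $\E\max_fR_j(f)\le337B$ for each $j<J$. As $J\le\log_2T$,
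inequality \eqref{eq:telescope} now gives \eqref{eq:finite}.

\subsection{From finitely supported to arbitrary base measures}
\label{sec:general}

\begin{proof}[Proof of Lemma~\ref{lem:finite}]
Let $n=2kT$. For a pool $z=(z_1,\dots,z_n)\in\X^n$, let
$\nu_z=\frac1n\sum_i\delta_{z_i}$. We define an adversary $\mathsf A_z$ that
simulates the given one, except in how it draws $x_t$. Suppose the simulated
adversary selects $\mu_t$, with density $p_t\le1/\sigma$ relative to $\mu$. Then
$\mathsf A_z$ draws $k$ indices one after another, each uniformly among those
never drawn before. It accepts each such index $i$ independently with probability
$\sigma p_t(z_i)$. It sets $x_t=z_i$ for the first accepted index $i$, or for the
last index drawn if none is accepted.

\emph{For fixed $z$, the adversary $\mathsf A_z$ is smooth.} At least $n/2$
indices are unused when a round begins. Given the past, each of the $k$ indices
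of the round is uniform among them, so its point falls in a set $A$ with
probability at most $2\nu_z(A)$. Since $x_t$ is one of these $k$ points, it falls
in $A$ with probability at most $2k\,\nu_z(A)$.

\emph{For $z\sim\mu^{\otimes n}$, it imitates the given adversary.} The $kT$
indices drawn are distinct and independent of $z$, so their points are i.i.d.\
with law $\mu$. Each round is thus ordinary rejection sampling. Some index is
accepted except with probability $(1-\sigma)^k\le T^{-2}$, and given that one is,
$x_t$ has law $\mu_t$. The two games can therefore be coupled so that they
coincide with probability at least $1-1/T$. As $|\Reg|\le T$, their expected
regrets differ by at most $2$. It remains to fix a pool $z$ for which the
expected regret is at least its average over $z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $d=0$, then $\F$ is a single function and $\Reg=0$. If $d\ge1$ and
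$\sigma<1/T$, the claim follows from $\Reg\le T$. Otherwise we apply
Lemma~\ref{lem:finite}, in which $k\le4\ln T/\sigma$ and $2kT\le8T^3$. For the
new adversary, Lemma~\ref{lem:sauer} gives $\Lambda\lesssim d\ln T$. By
\eqref{eq:finite}, with $\frac1{2k}$ in place of $\sigma$,
\[
\E\,\Reg\lesssim2+\ln T\,\sqrt{2kT\,d\ln T}
\lesssim\ln^2T\,\sqrt{dT/\sigma}.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:lag}}\label{sec:lag}

There are at most $N^2$ disagreement sets $A=\{x\in\Omega:f(x)\ne g(x)\}$ with
$f,g\in\F$. Consider the mass that such a set receives until it is first hit:
\[
W_A:=\sum_{s=1}^T\mu_s(A)\,\1[x_1,\dots,x_{s-1}\notin A],
\qquad W:=\max_AW_A .
\]
Let $X^A_s=-1$ if $s$ is the first round with $x_s\in A$, and $X^A_s=0$
otherwise. With $\lambda=1/2$, the sum in Lemma~\ref{lem:max} is at least
$-1+W_A/2$. Hence $\E W\le2+8\ln N\le8\Lambda$.

The rest of the argument holds for each realization. Let $A_t$ be a disagreement
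set that attains $\gamma_L(t)$, and let $p_t=d\mu_t/d\mu\le1/\sigma$. By Jensen's
inequality,
\[
\Gamma_L^2=\Big(\int\sum_tp_t\1_{A_t}\,d\mu\Big)^2
\le\int\Big(\sum_tp_t\1_{A_t}\Big)^2d\mu
\le\frac2\sigma\sum_{s\le t}\mu_s(A_s\cap A_t).
\]
For fixed $s$, the terms with $s\le t<s+L$ add up to at most
$L\mu_s(A_s)=L\gamma_L(s)$. For fixed $t$, the terms with $s\le t-L$ add up to at
most $W$, because $A_t$ contains none of $x_1,\dots,x_{t-L}$. Therefore
\[
\Gamma_L^2\le\frac2\sigma\big(L\,\Gamma_L+TW\big),
\qquad\text{and so}\qquad
\Gamma_L\le\frac{2L}\sigma+\sqrt{\frac{2TW}{\sigma}} .
\]
Taking expectations and using $\E\sqrt W\le\sqrt{8\Lambda}$ completes the proof.
\qed

\appendix

\section{Guarantee for the expert subroutine}\label{app:experts}

\begin{proof}[Proof of Lemma~\ref{lem:experts}]
Consider a phase with threshold $D\ge2\ln K\ge1$, so that $\eta\le1$. The total
weight $\sum_i\exp(\eta\sum_sr_{s,i})$ starts at $K$. Since $e^u\le1+u+u^2$ for
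$|u|\le1$, round $t$ multiplies it by
$\sum_iq_{t,i}e^{\eta r_{t,i}}\le\exp(\eta\xi_t+\eta^2v_t)$. The $v_t$ of the
phase add up to at most $D+1$. Comparing the weight of expert $i$ with the total
weight gives
\[
\sum_{t\text{ in the phase}}(r_{t,i}-\xi_t)
\le\frac{\ln K}\eta+\eta(D+1)\le3\sqrt{D\ln K}.
\]
These bounds double from one phase to the next, and the last threshold is at most
$\max(2\ln K,\,4\sum_tv_t)$. Over the whole run we obtain
\[
\sum_t(r_{t,i}-\xi_t)
\le12\max\Big(\ln K,\ \sqrt{\textstyle\ln K\cdot\sum_tv_t}\Big)
\le12\Big(\lambda\sum_tv_t+\frac{\ln K}\lambda\Big).\qedhere
\]
\end{proof}

\paragraph{The first threshold.}
The following example justifies Remark~\ref{rem:init} and is not part of the
proof. Suppose the first threshold is $1$, and let $T$ be large. Take
$d=\lceil24\ln^2T\rceil$, $\X=[d]$, $\F=\{0,1\}^{\X}$ and i.i.d.\ uniform
instances. Losses vanish except in the $m$ rounds of the second half in which
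$x_t=1$. There $(\ell_t(0),\ell_t(1))$ takes the successive values
$(\frac12,0),(0,1),(1,0),(0,1),\dots$, the usual bad sequence for following the
leader.

With probability $1-O(1/T)$ the first half visits every point. In the second half
the experts of the level-$0$ call are then the $2^d$ functions of $\F$, one of
them twice, and $\eta=\sqrt{\ln K}\ge4\ln T$. The first of the $m$ rounds has
$v_t\le1/4$. Before each later one, one label leads by $1/2$ and is about to
receive loss $1$. While the first phase lasts, the experts predicting the other
label have total probability at most $2e^{-\eta/2}\le2/T^2$. So with probability
$1-O(1/T)$ none of them is drawn in these rounds, $\sum_tv_t\le1/4+2/T<1$, and
the phase never ends. The learner then pays at least $m-1$, while the best
function pays at most $m/2$. The expected regret is at least $T/(4d)-O(1)$, which
is of order $T/\ln^2T$.

\section{Proof of the maximal inequality}\label{app:max}

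\begin{proof}[Proof of Lemma~\ref{lem:max}]
Let $S_i$ be the $i$-th sum. From $e^u\le1+u+u^2$ on $[-1,1]$ we get
\[
\E_{t-1}e^{\lambda X^i_t}
\le\exp\big(\lambda\,\E_{t-1}X^i_t+\lambda^2\,\E_{t-1}[(X^i_t)^2]\big),
\]
so $\E e^{\lambda S_i}\le1$ by successive conditioning. By Jensen's inequality,
$\exp(\lambda\,\E\max_iS_i)\le\sum_i\E e^{\lambda S_i}\le n$.
\end{proof}

\end{document}
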